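# ELECTROSTATIC CAPACITY AND ADMISSIBLE ESTIMATING FUNCTIONS FOR LOCATION VECTORS

Claude

*Autonomous unpublished manuscript*

Admissibility of Stein-type estimating functions for a location vector of dimension $p\ge3$ is studied under the mean squared norm criterion of Ohnishi and Yanagimoto. The error density is positive and continuously differentiable, and its score is bounded. When the density satisfies a Poincaré inequality, an estimating function is admissible if and only if it is generalized Bayes and its marginal has zero capacity. No growth or regularity condition on the prior is needed. For unimodal spherically symmetric errors, and for independent components with a common symmetric unimodal density, the Poincaré inequality is also necessary for this analogue of Brown's theorem. The analogue therefore fails for spherical and for independent $t$ errors, although the risks involved are bounded. For spherical $t$ errors it remains true for estimating functions at least as good as the likelihood estimating function, and for corrections decaying at the Coulomb rate $1/\|x\|$. No slower rate suffices.

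*Key words and phrases:* Admissibility, Brown's theorem, capacity, Coulomb potential function, estimating function, Hardy inequality, Poincaré inequality, recurrence.

## 1. Introduction

One of the most complete explanations of the Stein phenomenon is due to Brown (1971). An estimator of a normal mean with bounded quadratic risk is admissible exactly when it is generalized Bayes and the diffusion attached to its marginal density is recurrent. In the language of electrostatics, recurrence means that the marginal has zero capacity. Srinivasan (1981) weakened the boundedness assumption, and Johnstone (1984) found a Poisson counterpart; see Johnstone (2019) for a review. For other location families, Brown (1979) gave a heuristic method, while Eaton (1992) and Maruyama and Takemura (2008) gave sufficient conditions under quadratic loss. Takanashi and McAlinn (2026) study a related correspondence for predictive densities.

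Ohnishi and Yanagimoto (2003) carried the Stein phenomenon to general location families by working with estimating functions. Let $x$ have the density $f(x-\mu)$ on $\mathbb R^p$, and put $s=-\nabla\log f$. They assessed the estimating function $s(x-\mu)-U(x)$, where $U$ is a vector field, by

$$R(\mu,U)=E_\mu\big[\|s(x-\mu)-U(x)\|^2\big].\tag{1.1}$$

In the normal case this is the quadratic risk of $x-U(x)$. Its average over $\mu$ is the denoising score matching objective of Vincent (2011). Ohnishi and Yanagimoto showed that the Coulomb potential improves upon $U=0$ whenever $p\ge3$ and the Fisher information is finite. They obtained further improvements by truncation, and sought electrostatic quantities that govern such superiority.

The aim of this paper is to decide when no further improvement is possible, and to find the error densities for which capacity gives the answer. We treat densities with bounded scores, such as the logistic, hyperbolic, $t$ and Cauchy densities. The *capacity criterion* is the statement that $U$ is admissible if and only if $U=-\nabla\log(f*\pi)$ for a prior $\pi$ such that $f*\pi$ has zero capacity. There are three results.

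First, the criterion holds for every field if $f$ satisfies the Poincaré inequality

$$\operatorname{Var}_f(g)\le C_P\int\|\nabla g\|^2f\,dx\qquad\text{for all bounded Lipschitz } g.\tag{1.2}$$

No symmetry is required (Theorem 3.2).

Second, (1.2) is the exact boundary in the two cases considered by Ohnishi and Yanagimoto, under symmetry and unimodality. If such a spherical or product density violates (1.2), some generalized Bayes field with a marginal of zero capacity is inadmissible (Theorems 4.1 and 5.1). This field and its risk are bounded, so Brown's side condition does not remove the failure.

Third, for a class of spherical densities containing the $t$ densities, the criterion still holds for fields at least as good as $U=0$, and for fields with $\|U(x)\|\le C/\|x\|$ (Theorem 4.2). For the spherical $t$ densities it fails under every slower rate of decay (Theorem 4.3).

Several tools are classical. The necessity argument follows Stein (1955) and Brown (1971). The sufficiency argument is a form of the method of Blyth (1951), with squared weights as in Brown (1971) and Brown and Hwang (1982). An inequality of Poincaré type for the normal density is already a step in Brown's proof. Roshka (2026) uses a Poincaré inequality for the *marginal* to test recurrence in the normal model. Here the inequality concerns the *error density*, and it decides whether recurrence is the right test.

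The paper is organized as follows. Section 2 fixes the formulation, and Section 3 treats general densities. Sections 4 and 5 deal with the spherically symmetric and the mutually independent cases. Section 6 gives electrostatic interpretations. Four technical lemmas are proved in the Appendix.

## 2. Formulation of the problem

Throughout, $p\ge3$, and $f$ is a positive density of class $\mathcal C^1$ with $\|s\|\le c_1<\infty$. Hence

$$f(x)\le e^{c_1\|x-y\|}f(y).\tag{2.1}$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $f$. We write $B(x;r)$ for a ball, and $\bar g(x)$ for the mean of $g$ over $B(x;1)$. Since $f$ is bounded below on the unit ball,

$$\bar g(\mu)^2\le C\,E_\mu[g^2],\qquad \|\nabla\bar g(\mu)\|^2\le C\,E_\mu\big[\|\nabla g\|^2\big].\tag{2.2}$$

A *field* is a measurable map $U:\mathbb R^p\to\mathbb R^p$. Fields equal almost everywhere are identified. We call $U'$ *at least as good as* $U$ if $R(\mu,U')\le R(\mu,U)$ for all $\mu$, and *superior* if in addition the inequality is strict somewhere. A field is *admissible* if no field is superior to it.

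Let $\mathcal U$ be the set of fields with $\|U\|\le c_1$. Projecting the values of a field outside $\mathcal U$ onto the ball of radius $c_1$ strictly reduces (1.1). Thus admissible fields belong to $\mathcal U$, and only competitors in $\mathcal U$ need be considered. Their risks are at most $4c_1^2$.

A *prior* is a non-zero Borel measure $\pi$ whose *marginal* $m=f*\pi$ is finite at some point. Then $m$ is finite everywhere, is of class $\mathcal C^1$, and satisfies (2.1). The generalized Bayes field is

$$U_\pi(x)=-\nabla\log m(x)=\frac1{m(x)}\int s(x-\mu)f(x-\mu)\,\pi(d\mu).\tag{2.3}$$

It belongs to $\mathcal U$. In Sections 4 and 5 the range of $s$ is a ball or a cube, so that the estimating equation $s(x-\mu)=U_\pi(x)$ always has a root. For a finite prior, (2.3) gives the Pythagorean relationship

$$\int\{R(\mu,U)-R(\mu,U_\pi)\}\,\pi(d\mu)=\int\|U-U_\pi\|^2m\,dx.\tag{2.4}$$

For a positive continuous function $m$, put

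$$\mathcal E_m(g)=\int\|\nabla g\|^2m\,dx .$$

We say that $m$ has *zero capacity* if, for every ball, the infimum of $\mathcal E_m(g)$ over compactly supported Lipschitz $g$ with $g\ge1$ on that ball is zero. This is the usual analytic form of recurrence of the diffusion generated by $\triangle+\nabla\log m\cdot\nabla$ (Grigor'yan, 1999). Only the analytic form will be used.

## 3. A capacity criterion

We begin with necessary conditions.

**THEOREM 3.1.** *Let $U$ be admissible.*

(i) *There are finite priors $\pi_n$ with marginals $m_n\ge f$ such that $\int\|U-U_{\pi_n}\|^2m_n\,dx\to0$.*

(ii) *$U=-\nabla\log m$ for a positive locally Lipschitz function $m$ of zero capacity.*

(iii) *If (1.2) holds, or if $s(z)\to0$ as $\|z\|\to\infty$, then $m$ is the marginal of a prior.*

PROOF. (i) The set $\mathcal U$ is convex and weak\* compact in $L^\infty$. The functions

$$\Phi_\mu(V)=R(\mu,V)-R(\mu,U)+n^{-1}1_{\{\mu=0\}}$$

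are convex and lower semicontinuous on it. By admissibility the closed sets $\{\Phi_\mu\le0\}$ have empty intersection, and so do finitely many of them. The maximum of the corresponding $\Phi_\mu$ has a positive minimum. The minimax theorem gives a finitely supported $\pi_n$ with $\int\Phi_\mu(V)\,\pi_n(d\mu)>0$ for all $V\in\mathcal U$.

Taking $V=U$ shows that $\pi_n\{0\}>0$, and we normalize this mass to be one. Taking $V=U_{\pi_n}$ and using (2.4) proves (i).

(ii) The functions $\log\{m_n/m_n(0)\}$ are $c_1$-Lipschitz. Along a subsequence they converge locally uniformly to a function $\log m$. Since $m_n\ge f$, part (i) gives $U_{\pi_n}\to U$ locally in $L^2$. Hence $U=-\nabla\log m$. For $h_n=(m_n/m)^{1/2}$ we have

$$4\,\mathcal E_m(h_n)=\int\|U-U_{\pi_n}\|^2m_n\,dx\to0,\qquad h_n\ge(f/m)^{1/2}.\tag{3.1}$$

Let $\chi_r$ be the radial function equal to one on $B(0;r)$, zero outside $B(0;2r)$, and linear in between. Then

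$$\mathcal E_m(\chi_rh_n)\le2\mathcal E_m(h_n)+2r^{-2}\pi_n(\mathbb R^p).$$

Together with (3.1), this shows that $m$ has zero capacity.

(iii) The measures $\tilde\pi_n=\pi_n/m_n(0)$ satisfy $\int f(-\mu)\tilde\pi_n(d\mu)=1$. A subsequence therefore has a vague limit $\pi$, and

$$m_\infty:=m-f*\pi=\lim_{r\to\infty}\lim_{n\to\infty}f*\{(1-\chi_r)\tilde\pi_n\}\ge0,\tag{3.2}$$

where the limits are pointwise and locally bounded.

Suppose that (1.2) holds, and let $g$ be Lipschitz with compact support. For large $\|\mu\|$ this support has $P_\mu$-probability at most $1/2$. Then $(E_\mu g)^2\le E_\mu[g^2]/2$, and so $E_\mu[g^2]\le2C_PE_\mu[\|\nabla g\|^2]$. By (3.2), $\int g^2m_\infty\,dx\le2C_P\mathcal E_m(g)$. Zero capacity forces $m_\infty=0$.

If instead $s$ vanishes at infinity, then $f(x-\mu)/f(y-\mu)\to1$ as $\|\mu\|\to\infty$. Hence $m_\infty$ is constant, and we add this multiple of Lebesgue measure to $\pi$. □

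The following consequence will be our means of proving inadmissibility.

**COROLLARY 3.1.** *Let $\pi$ be a prior with marginal $m$. For a finite prior $\pi'$ with marginal $m'\ge f$, put $h=(m'/m)^{1/2}$. Suppose that for every such $\pi'$ with $\mathcal E_m(h)<\infty$ there are numbers $H_k\ge0$ satisfying*

$$H_1\ge\epsilon,\qquad H_k\le A\Big\{H_{k+1}+\frac{\mathcal E_m(h)^{1/2}}{k!}\Big\},\qquad\sup_k k!\,H_k<\infty,\tag{3.3}$$

*where $\epsilon>0$ and $A$ are independent of $k$ and $\pi'$. Then $U_\pi$ is inadmissible.*

PROOF. Iteration gives $\epsilon\le e^A\mathcal E_m(h)^{1/2}$, which excludes (3.1). □

We turn to sufficiency.

**PROPOSITION 3.1.** *Let $U=U_\pi$ and $m=f*\pi$, and let $U'\in\mathcal U$ be at least as good as $U$. For every compactly supported Lipschitz $g$,*

$$\int g^2\|U'-U\|^2m\,dx\le72\int E_\mu\Big[\{g(x)-\bar g(\mu)\}^2\big\{\|s(x-\mu)\|^2+\|U(x)\|^2+\|U'(x)\|^2\big\}\Big]\pi(d\mu).\tag{3.4}$$

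PROOF. Put $V=U'-U$ and $D=s(x-\mu)-U(x)$. The assumption reads $E_\mu[\|V\|^2]\le2E_\mu[V\cdot D]$. Let $[\,\cdot\,]$ denote the $L^2$ norm for the measure $f(x-\mu)\,dx\,\pi(d\mu)$, and abbreviate $g(x)$ and $\bar g(\mu)$ to $g$ and $\bar g$.

The function $g^2V\cdot D$ is integrable for this measure, and its integral is zero by (2.3). Integrating the assumption against the finite measure $\bar g^2\pi$, we obtain

$$[\bar gV]^2\le2\iint(\bar g^2-g^2)\,V\cdot D\,f(x-\mu)\,dx\,\pi(d\mu)\le2\,[(\bar g+g)V]\,[(\bar g-g)D].$$

Let $\delta$ be the larger of $[(\bar g-g)V]$ and $[(\bar g-g)D]$. Then $[\bar gV]^2\le2(2[\bar gV]+\delta)\delta$. Thus $[\bar gV]\le5\delta$ and $[gV]\le6\delta$, which implies (3.4). □

**THEOREM 3.2.** *Assume (1.2). A field is admissible if and only if it equals $U_\pi$ for a prior $\pi$ whose marginal has zero capacity.*

PROOF. Necessity is Theorem 3.1. For sufficiency, apply (2.2) to $g-E_\mu g$ to get

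$$E_\mu\big[\{g-\bar g(\mu)\}^2\big]\le C\operatorname{Var}_\mu(g)\le C\,E_\mu\big[\|\nabla g\|^2\big].$$

The fields in (3.4) are bounded by $c_1$, so its right-hand side is at most $C\mathcal E_m(g)$. Zero capacity gives $U'=U$ on every ball. □

*Example* 3.1. Every log-concave density satisfies (1.2) (Bobkov, 1999). The inequality is preserved when the density is multiplied by a function bounded away from zero and infinity. Theorem 3.2 thus covers all log-concave densities meeting the assumptions of Section 2. By (2.1), it also covers finite mixtures of translates of any one of them.

## 4. Spherically symmetric case

In this section $f(z)=q(\|z\|)$ with $q$ non-increasing. This includes the subfamily $\mathcal S_2$ of Ohnishi and Yanagimoto (2003). The decisive condition is

$$\text{there is } L>0\text{ such that } q(r+L)\le q(r)/2\ \text{ for all } r\ge0.\tag{4.1}$$

Let $Z$ have the density $f$, and put $F(t)=P(\|Z\|\ge t)$.

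### 4.1. The case of arbitrary fields

**THEOREM 4.1.** *The following are equivalent:* (a) *the capacity criterion holds for every field;* (b) *the Poincaré inequality (1.2) holds;* (c) *condition (4.1) holds. When they fail, there is a prior $\pi$ such that $f*\pi$ has zero capacity and $U_\pi$ is inadmissible.*

PROOF. Lemma 1(i) in the Appendix shows that (c) implies (b), and Theorem 3.2 shows that (b) implies (a). Suppose that (4.1) fails. We construct $\pi$ as a chain of heavy point masses and conductors. Each conductor starts in a flat part of the tail of one point mass and ends near the next.

*Step 1. Geometry.* Lemma 2 gives a sequence of pairs $(a,w)$ with $w\to\infty$, $w\le a$ and $q(a+3w)\ge c\,q(a)$. With $\ell(t)=\min\{(1+t)^{3/2},a\}$, they satisfy

$$a^2F(a)=o(w^2),\qquad E\,\ell(2\|Z\|)=o(w),\qquad\int_0^{16a}\ell(t)F\Big(\frac{w+t}2\Big)dt=o(w^2).\tag{4.2}$$

With Section 5 in mind, we use an auxiliary norm $|\cdot|\le\|\cdot\|$, a vector $v$ with $|v|=1$, and a probability measure $\sigma$ on a compact set $\Gamma\subset\{\|\xi\|=a+3w\}$. At present $|\cdot|=\|\cdot\|$, and $\sigma$ is uniform on the cap $\Gamma=\{\|\xi\|=a+3w,\ \xi\cdot v\ge\|\xi\|/2\}$. Put

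$$S=\{z:a+w\le|z|\le a+2w\},\qquad W=\frac{w^2}{P(Z\in S)}.$$

Since $W\ge w^2/F(a)$, we have $a^2=o(W)$. The later steps use the form of $f$ only through (4.2) and the following facts, which hold uniformly in $\xi\in\Gamma$.

- **(G1)** $f$ is even, and $f(tz)\ge f(z)$ for $0\le t\le1$.
- **(G2)** $Wf(av)\to0$, and $Wf(\xi)\ge c\,wa^{1-p}$.
- **(G3)** $|\xi+tv|\ge a+3w+t/2$ and $f(\xi+tv)\le\min\{f(\xi),Ct^{-p}\}$ for $t\ge0$.
- **(G4)** $f(z+tv)\le Ct^{-p}F(a)$ for $|z|\le8a$ and $t\ge16a$.
- **(G5)** $\int\!\int_0^\infty\ell(t)f(\xi'+tv-\xi)\,dt\,\sigma(d\xi')=o(Wf(\xi))$.

Fact (G1) is clear. The probability $P(Z\in S)$ is of order $q(a)a^{p-1}w$. Hence $Wf(av)$ and $Wf(\xi)$ are of order $wa^{1-p}$, which gives (G2). Facts (G3) and (G4) follow from the definition of the cap and the bound $q(r)\le Cr^{-p}F(r/2)$.

For (G5), the map $(\xi',t)\mapsto\xi'+tv$ is one-to-one, and it carries $\sigma(d\xi')\,dt$ to a measure with density at most $Ca^{1-p}$. Also $\|\xi'+tv-\xi\|\ge t/2$. The integral is therefore at most $Ca^{1-p}E\,\ell(2\|Z\|)=o(wa^{1-p})$.

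*Step 2. Estimates for one stage.* We shall select pairs $(a_k,w_k)$ from the sequence. The corresponding objects carry the index $k$, and $f_k=f(\cdot-a_kv)$. Put $N_k=(k!)^2$ and

$$\lambda_k^*(t)=N_k\min\big\{(1+t)^{3/2},\ a_k^{-1/2}(a_k+t)^{3/2}\big\},\qquad\lambda_k(t)=\min\{\lambda_k^*(t),\ N_ka_{k+1}\}.$$

Consider the map $(\xi,t)\mapsto a_kv+\xi+tv$. Let $\nu_k^*$ be the image of $\sigma_k(d\xi)\lambda_k^*(t)\,dt$ on $t\ge0$. Let $\nu_k\le\nu_k^*$ be the image of $\sigma_k(d\xi)\lambda_k(t)\,dt$ on $0\le t\le a_{k+1}-a_k$. Note that

$$\int_0^{a_{k+1}-a_k}\frac{dt}{\lambda_k(t)}\le\frac5{N_k}.\tag{4.3}$$

Define

$$\pi=\sum_{k\ge1}(W_k\delta_{a_kv}+\nu_k),\qquad\tau_k=\sum_{j<k}(W_j\delta_{a_jv}+\nu_j)+\nu_k^*.$$

The measure $\tau_k$ depends only on the first $k$ pairs. Fix the first $k-1$ of them, and let $(a_k,w_k)=(a,w)$ run along the sequence. We claim that

$$f*(W\delta_{av}+\nu_k^*)(0)\to0,\tag{4.4}$$

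$$\int_{av+S}f*\tau_k\,dx=o(w^2),\tag{4.5}$$

$$f*\tau_k(av+\xi)=o(Wf(\xi))\quad\text{uniformly in }\xi\in\Gamma\cup\{0\}.\tag{4.6}$$

By (G3),

$$f*\nu_k^*(0)\le CN_k\int_0^\infty a^{-1/2}(a+t)^{3/2-p}dt=O(a^{2-p}).$$

With (G2) this proves (4.4). For the other two claims we split $\tau_k$ into three parts.

The first is the part of $\nu_k^*$ with $t>16a$. By (G4), its convolution with $f$ is $O(a^{2-p}F(a))$ on $\{|x-av|\le4a\}$. The volume of $S$ is $O(a^p)$, and $aF(a)=o(w)$ by (4.2). In view of (4.2) and (G2), this part satisfies (4.5) and (4.6).

The second is the part of $\nu_k^*$ with $t\le16a$, where $\lambda_k^*\le CN_k\ell$. By (G3), a point with parameter $t$ is at distance at least $w+t/2$ from $av+S$. The last relation in (4.2) gives (4.5). Fact (G5) gives (4.6) on $\Gamma$. At $\xi=0$, (4.6) holds because the mass of this part is $O(a^2)=o(W)$.

The third part consists of the earlier stages. Its mass is $O(a^2)$, and it is carried by points $y+tv$ with $0\le t\le a$ and $y$ in a fixed compact set. By (2.1), (G1) and (G3), we have $f(\xi+(a-t)v-y)=O(f(\xi))$, which gives (4.6). Apart from $\nu_{k-1}$, this part is a fixed finite measure, which contributes $O(1)$ to (4.5). For $\nu_{k-1}$ we have $\lambda_{k-1}\le N_{k-1}\ell$. The distance of $y+tv$ from $av+S$ is at least $w+t-|y|$, which eventually exceeds $(w+t)/2$. Thus (4.2) gives (4.5), and the claims are proved.

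*Step 3. Choice of the stages.* Let $T$ be the constant of Lemma 3, and put

$$\Omega_k=B(a_kv;T+1)\cup\bigcup_{\xi\in\Gamma_k}B(a_kv+\xi;1).$$

Let $g_k$ equal one for $|x-a_kv|\le a_k+w_k$, zero for $|x-a_kv|\ge a_k+2w_k$, and be linear in $|x-a_kv|$ in between. In particular $g_k=1$ on $B(0;w_k)$. Let $K_k$ be a closed ball about the origin containing $\Omega_k$ and the support of $g_k$.

By (4.4)–(4.6) and (2.1), we can choose the pairs successively so that the following hold:

1. $w_k\ge k$ and $W_k\ge N_k$;
2. for $k\ge2$, $a_k>a_{k-1}$ and $W_kf(z)\ge N_{k-1}a_{k-1}^2$ whenever $\|z\|\le4a_{k-1}+1$;
3. the integral in (4.5) is at most $w_k^2$, and $f*\tau_k\le W_kf_k$ on $\Omega_k$;
4. on each $K_j$ with $j<k$, we have $g_k=1$ and $W_kf_k+f*\nu_k^*\le2^{-k}W_jf_j$.

Then $m=f*\pi\le2W_kf_k+f*\tau_k$ on $K_k$. Hence $\pi$ is a prior, and

$$W_kf_k\le m\le3W_kf_k\ \text{ on }\Omega_k,\qquad\mathcal E_m(g_k)\le w_k^{-2}\int_{a_kv+S_k}m\,dx\le3.\tag{4.7}$$

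The gradients of the $g_k$ have essentially disjoint supports. The mean of $g_{j+1},\dots,g_{j+n}$ therefore has energy at most $3/n$, and it equals one on $B(0;j)$. Thus $m$ has zero capacity.

*Step 4. Inadmissibility.* Take $\pi'$ and $h$ as in Corollary 3.1. Put $\mathcal E=\mathcal E_m(h)$ and $H_k=\bar h(a_kv)$. Lemma 3 and (4.7) give $H_k\le C\{h(x)+(\mathcal E/W_k)^{1/2}\}$ for $x\in\Omega_k$. Averaging yields

$$H_k\le C\int\bar h(a_kv+\xi)\,\sigma_k(d\xi)+C(\mathcal E/N_k)^{1/2}.$$

By (2.2), $\int\|\nabla\bar h\|^2d\nu_k\le C\mathcal E$. The Schwarz inequality and (4.3) then give

$$\int\big|\bar h(a_kv+\xi)-\bar h(a_{k+1}v+\xi)\big|\,\sigma_k(d\xi)\le C(\mathcal E/N_k)^{1/2}.$$

By requirement 2, $m\ge N_ka_k^2$ within distance $4a_k+1$ of $a_{k+1}v$. Hence $\|\nabla\bar h\|^2\le C\mathcal E/(N_ka_k^2)$ within distance $4a_k$ of that point. Since $\|\xi\|\le4a_k$ on $\Gamma_k$,

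$$\bar h(a_{k+1}v+\xi)\le H_{k+1}+C(\mathcal E/N_k)^{1/2}.$$

These three inequalities give the recursion in (3.3). Moreover $H_k^2\le C\pi'(\mathbb R^p)/W_k$, and $h\ge(f/m)^{1/2}$ bounds $H_1$ from below. Corollary 3.1 completes the proof. □

*Example* 4.1. For $q(r)\propto\exp\{-(1+r^2)^{\gamma/2}\}$ with $0<\gamma\le1$, the criterion holds for every field exactly when $\gamma=1$. It fails for the spherical $t$ density

$$q(r)\propto(1+r^2/\alpha)^{-(p+\alpha)/2}\tag{4.8}$$

with any number $\alpha>0$ of degrees of freedom. Condition (4.1) is not a moment condition. If $-q'/q$ vanishes on the intervals $[2^n,2^n+n]$ and equals one at distance more than one from them, then $f$ has an exponential moment but (4.1) fails.

### 4.2. The case of fields of Coulomb type

Stein-type estimation is mainly concerned with fields that improve upon $U=0$ or decay like the Coulomb field $(p-2)x/\|x\|^2$. For these the criterion survives heavy tails. Put $\psi=-q'/q$, and consider the condition

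$$\psi(r)\text{ is non-increasing and } r\psi(r)\ge p\quad\text{for all large } r.\tag{4.9}$$

It is satisfied by (4.8), for which $\psi(r)=(p+\alpha)r/(\alpha+r^2)$. We call $U$ a *Hardy field* if, for some constant $C_U$,

$$\int\|U\|^2\varphi^2dx\le C_U\int\|\nabla\varphi\|^2dx\qquad\text{for all }\varphi\in H^1(\mathbb R^p).\tag{4.10}$$

**THEOREM 4.2.** *Under (4.9), the capacity criterion holds for every Hardy field, for every field with $\sup_x\|x\|\,\|U(x)\|<\infty$, and for every field at least as good as $0$.*

PROOF. If $\psi$ has a positive limit, (4.1) holds and Theorem 4.1 applies. Otherwise $s$ vanishes at infinity, and necessity follows from Theorem 3.1.

For sufficiency, let $U=U_\pi$ be of one of the three kinds. It is a Hardy field in each case, by the classical Hardy inequality in the second and by Lemma 4 in the third. Let $U'\in\mathcal U$ be at least as good as $U$. By Lemma 4, $U'$ is also a Hardy field.

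Let $g$ be as in Proposition 3.1, and take $\varphi(x)=\{g(x)-\bar g(\mu)\}f(x-\mu)^{1/2}$. Lemma 1(ii) gives

$$\int\|s(x-\mu)\|^2\varphi^2dx\le C\,E_\mu\big[\|\nabla g\|^2\big],$$

and consequently $\int\|\nabla\varphi\|^2dx\le C\,E_\mu[\|\nabla g\|^2]$. Apply (4.10) to $U$ and $U'$ with this $\varphi$. The right-hand side of (3.4) is then at most $C(1+C_U+C_{U'})\mathcal E_m(g)$. Zero capacity gives $U'=U$. □

The Coulomb rate cannot be relaxed.

**THEOREM 4.3.** *Let $f$ be the spherical $t$ density (4.8), and let $\omega\ge0$ be any function with $\omega(r)\to\infty$ as $r\to\infty$. There is a spherically symmetric prior $\pi$ such that $f*\pi$ has zero capacity, $\|x\|\,\|U_\pi(x)\|\le C+\omega(\|x\|)$, and $U_\pi$ is inadmissible.*

PROOF. Put $\beta=\alpha+1/2$ and $N_k=N_0(k!)^2$, where $N_0>\max\{p+\alpha,\ \beta(4+2\alpha)\}$. For radii $a_k<b_k$, define

$$\gamma_k(r)=\min\big\{(r/a_k)^{N_k},\ N_k(r/a_k)^\beta,\ N_k(b_k/a_k)^\beta(b_k/r)^{N_k}\big\},$$

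$$W_k=N_k(b_k/a_k)^\beta b_k^2,\qquad a_{k+1}=W_k^{1/(2+\alpha)}.$$

Let $\pi_k$ have the density $\|\mu\|^{2-p}\gamma_k(\|\mu\|)$. Its mass is at most $CW_k$. Put $\pi=\delta_0+\sum_{k\ge1}\pi_k$ and $m=f*\pi$.

*Choice of the radii.* Recall that $f(z)$ is of order $(1+\|z\|)^{-p-\alpha}$. For fixed $k$, and uniformly in $b_k$, we have $f*\pi_k(0)=O(a_k^{2-p-\alpha})$ as $a_k\to\infty$. The density of $\pi_k$ is at most $3a_k^{2-p}$ for $\|\mu\|\le a_k(1+1/N_k)$. The rest of $\pi_k$ contributes $O(a_k^{2-p-\alpha})$ to $f*\pi_k$ on $\{\|x\|\le a_k\}$. The integrals involved converge at infinity because $\beta+1-p-\alpha<-1$.

Set $a_0=0$, and take $r_k\ge a_{k-1}$ such that $\omega\ge N_k$ on $[r_k,\infty)$. For all large $a_k$, whatever $b_k$ is, we have $a_k\ge2\max\{N_k,a_{k-1}\}$ and

$$f*\pi_k\le4a_k^{2-p}\ \text{ for }\|x\|\le a_k,\qquad N_k\,f*\pi_k\le2^{-k}f\ \text{ for }\|x\|\le r_k.\tag{4.11}$$

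Choose such an $a_1$. Given $a_k$, the ratio $a_{k+1}/b_k$ is a constant multiple of $b_k^{1/(4+2\alpha)}$. We may therefore take $b_k\ge2a_k$ so large that:

- $a_{k+1}\ge b_k$, and $a_{k+1}$ meets the requirements just stated;
- the second term in $\gamma_k$ is the least on $[b_k/2,b_k]$;
- $\gamma_k(r)\le2^{-k}$ for $r\ge a_{k+1}/4$.

The last choice is possible because $N_k>\beta(4+2\alpha)$. By (4.11), $\pi$ is a prior.

*Capacity.* We claim that

$$m(x)\le Ca_k^{2-p}\qquad\text{for } a_k/2\le\|x\|\le a_k.\tag{4.12}$$

The terms $\pi_j$ with $j\ge k$ are controlled by (4.11). The earlier terms, including $\delta_0$, have total mass at most $Ca_k^{2+\alpha}$. Their part inside $B(0;a_k/4)$ thus contributes at most $Ca_k^{2-p}$. Outside this ball their density is at most $Ca_k^{2-p}$. This proves (4.12).

It follows that $\mathcal E_m(\chi_{a_k/2})\le C$. Averaging these functions, as in Step 3 above, shows that $m$ has zero capacity.

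*Decay.* Writing $\pi_k$ also for its density, we have

$$f*\pi_k(tx)=t^p\int f(t(x-\mu))\,\pi_k(t\mu)\,d\mu .$$

The logarithms of the two factors of the integrand are Lipschitz in $\log t$, with constants $p+\alpha$ and $N_k+p$. Hence $|x\cdot\nabla(f*\pi_k)|\le(C+N_k)f*\pi_k$. Since $m$ is spherically symmetric,

$$\|x\|\,\|U_\pi(x)\|\le C+\sum_kN_k\frac{f*\pi_k(x)}{m(x)}.$$

By (4.11), the terms with $r_k\ge\|x\|$ sum to at most one. The others sum to at most $\omega(\|x\|)$.

*Inadmissibility.* Take $\pi'$, $m'$ and $h$ as in Corollary 3.1, and put $\mathcal E=\mathcal E_m(h)$. Let $H(r)$ be the mean of $h$ over $\{\|x\|=r\}$. Put $H_k=H(a_k)$, and let $H_k^-$ be the minimum of $H$ on $[b_k/2,b_k]$.

As $a_k\ge2N_k$, the density $\pi_k$ varies by a bounded factor on unit balls centered in $\{\|x\|\ge a_k\}$. So $m\ge c\,\pi_k$ there, and the Schwarz inequality gives

$$H_k-H_k^-\le C\Big\{\mathcal E\int_{a_k}^{b_k}\frac{dr}{r\gamma_k(r)}\Big\}^{1/2}\le C(\mathcal E/N_k)^{1/2}.\tag{4.13}$$

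The same lower bound on $m$ gives

$$\int_{\|y\|\le b_k}m'\,dy\ge c\,W_k(H_k^-)^2.\tag{4.14}$$

Since $f(z/2)\le Cf(z)$, we have $f*f\le Cf$, and hence $m'\ge c\,f*m'$. For $\|x\|=a_{k+1}$, (4.14) now yields

$$m'(x)\ge c\,a_{k+1}^{-p-\alpha}W_k(H_k^-)^2=c\,a_{k+1}^{2-p}(H_k^-)^2.$$

By (4.12), $H_k^-\le CH_{k+1}$. With (4.13) this is the recursion in (3.3). Also $(H_k^-)^2\le C\pi'(\mathbb R^p)/N_k$ by (4.14), so $k!\,H_k$ is bounded. Finally $h\ge(f/m)^{1/2}$ bounds $H_1$ from below, and Corollary 3.1 applies. □

## 5. Mutually independent case

Now let $f(z)=\prod_{i=1}^pq(z_i)$, where $q$ is an even density, non-increasing on $[0,\infty)$. This includes the symmetric members of the subfamily $\mathcal I_2$ of Ohnishi and Yanagimoto (2003). The boundary is the same as in Subsection 4.1. The difference in the proof is that each conductor is a single wire.

**THEOREM 5.1.** *The capacity criterion holds for every field if and only if (1.2) holds, and this is equivalent to (4.1). When (4.1) fails, there is a prior $\pi$ such that $f*\pi$ has zero capacity and $U_\pi$ is inadmissible.*

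PROOF. Under (4.1), Lemma 1(i) in dimension one gives the Poincaré inequality for $q$. The variance under a product measure is at most the sum of the expected coordinatewise variances. Hence (1.2) holds, and Theorem 3.2 gives the criterion.

Suppose that (4.1) fails. Lemma 2 again supplies pairs satisfying (4.2). Let $|\cdot|$ be the maximum norm and $v=(1,\dots,1)^T$. Let $\Gamma$ consist of the single point $\xi=(a+3w,0,\dots,0)^T$. We verify (G1)–(G5), using $q(r)\le r^{-1}F(r/2)$.

Fact (G1) is clear. We have

$$w\,q(a+2w)\,P(|Z_1|\le a)^{p-1}\le P(Z\in S)\le2p\,w\,q(a).$$

So $Wq(a)$ and $Wf(\xi)$ are of order $w$, and $Wf(av)\le Cw\,q(a)^{p-1}\le Cwa^{1-p}$. This proves (G2).

Next, $|\xi+tv|=a+3w+t$ and $f(\xi+tv)=q(a+3w+t)q(t)^{p-1}$, which give (G3). In (G4) every coordinate of $z+tv$ is at least $t/2$, so that $f(z+tv)\le q(t/2)^p\le Ct^{-p}F(a)$. Finally, the integral in (G5) equals

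$$\int_0^\infty\ell(t)q(t)^p\,dt\le q(0)^{p-1}E\,\ell(|Z_1|)=o(w).$$

Steps 2–4 of the proof of Theorem 4.1 now apply without change. □

*Example* 5.1. For independent logistic or hyperbolic secant errors, the admissible fields are exactly the generalized Bayes fields with marginals of zero capacity. For independent $t$ errors, including Cauchy errors, some of these fields are inadmissible.

We have not determined whether Theorem 4.2 has a counterpart for independent $t$ errors. Its proof uses Lemma 1(ii), which is specific to the spherical case.

## 6. Electrostatic views

Regard $m$ as the permittivity of a medium. Up to a constant, $\mathcal E_m(g)$ is the field energy of the potential $g$. Zero capacity means that a bounded body can be held at unit potential with arbitrarily little energy.

By (3.1), the statistical problem uses the same energy but allows only potentials of the form $(m'/m)^{1/2}$, where $m'$ is another marginal. Under the Poincaré inequality this restriction does not change whether the least energy is zero. If $f$ has long flat stretches, it does. An unrestricted potential can fall slowly across such a stretch at little cost. A statistical potential is held up there by the point mass whose tail fills the stretch, as Lemma 3 shows. It must fall inside the next conductor, where the cost is high.

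The positive results also decide which superpositions of Coulomb potentials, used as priors, lead to admissible estimating functions. The dominance below is the superharmonic argument of Stein (1981) and George (1986), in the form given by Ohnishi and Yanagimoto (2003). The integral is the radial test of Brown (1971).

**COROLLARY 6.1.** *Assume (1.2), or the assumptions of Theorem 4.2. Let $\rho$ be a non-zero measure such that $\int\|\mu-y\|^{2-p}\rho(dy)$ is the density of a prior $\pi$. Let $M(r)$ be the mean of $m=f*\pi$ over $\{\|x\|=r\}$. Then*

$$R(\mu,U_\pi)\le R(\mu,0)-E_\mu\big[\|U_\pi\|^2\big],$$

*and $U_\pi$ is admissible if and only if*

$$\int_1^\infty\frac{dr}{r^{p-1}M(r)}=\infty.\tag{6.1}$$

PROOF. The function $m$ is the Coulomb potential of $f*\rho$, so it is superharmonic. Test $-\triangle m\ge0$ against $\chi_rf(\cdot-\mu)/m$ and let $r\to\infty$. This gives $E_\mu[\{s(x-\mu)-U_\pi\}\cdot U_\pi]\ge0$, and hence the risk inequality.

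By Newton's theorem, $M(r)=\int\max\{r,\|y\|\}^{2-p}(f*\rho)(y)\,dy$. Therefore $m(x)\ge2^{2-p}M(\|x\|)$. If the integral in (6.1) converges, the Schwarz inequality along rays shows that the unit ball has positive capacity. If it diverges, radial test functions with derivative proportional to $-1/\{r^{p-1}M(r)\}$ on a long interval show that $m$ has zero capacity. Apply Theorem 3.2 or Theorem 4.2. □

## Appendix

Lemma 1 supplies the inequalities used for sufficiency. They are weighted Hardy inequalities of a standard kind (Muckenhoupt, 1972). Lemmas 2 and 3 are used in Theorems 4.1 and 5.1, and Lemma 4 in Theorem 4.2.

**LEMMA 1.** *Let $f(z)=q(\|z\|)$ be a positive $\mathcal C^1$ density on $\mathbb R^d$, $d\ge1$, with $q$ non-increasing and $\psi=-q'/q$ bounded. The inequality*

$$\int\{g-\bar g(0)\}^2\zeta(\|z\|)f\,dz\le C\int\|\nabla g\|^2f\,dz$$

*holds for all bounded Lipschitz $g$ in the following cases:* (i) *$\zeta=1$, under (4.1);* (ii) *$\zeta=\psi^2$ and $d=p$, under (4.9).*

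PROOF. Put $Q(r)=q(r)r^{d-1}$. In case (i) let $y(r)=Q(r)^{-1}\int_r^\infty Q$, which is bounded for $r\ge1$ by (4.1). In case (ii) let $y=\psi$. For large $r$ we then have, as measures,

$$-d(yQ)\ge\{\psi^2-(p-1)\psi/r\}Q\,dr\ge p^{-1}\psi^2Q\,dr.$$

In both cases there is $r_0\ge1$ beyond which $0\le y\le C\zeta^{1/2}$ and $-d(yQ)\ge c\,\zeta Q\,dr$.

Put $G=(1-\chi_{r_0})\{g-\bar g(0)\}$. On each ray, integration by parts gives

$$c\int_{r_0}^rG^2\zeta Q\le2\int_{r_0}^r|GG'|\,yQ,$$

because the boundary term at $r$ is non-positive. The Schwarz inequality yields $\int G^2\zeta f\le C\int\|\nabla G\|^2f$. The remaining terms are bounded by a multiple of $\int_{B(0;2r_0)}\{g-\bar g(0)\}^2$. The ordinary Poincaré inequality on this ball completes the proof. □

**LEMMA 2.** *Let $f$ be as in Section 4 or Section 5, and suppose that (4.1) fails. There is a sequence of pairs $(a,w)$ with $w\to\infty$, $w\le a$ and $q(a+3w)\ge c\,q(a)$, along which (4.2) holds.*

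PROOF. Suppose first that $\limsup_{a\to\infty}q(2a)/q(a)>0$. Take $a\to\infty$ along a sequence on which this ratio is bounded away from zero, and put $w=a/3$. The first and third relations in (4.2) follow from $F(t)\to0$ and $\ell\le a$. The second follows by dominated convergence applied to $\ell/a$.

Otherwise $q(2a)/q(a)\to0$, so all moments of $Z$ are finite. For each $w$, the failure of (4.1) gives $a\ge0$ with $q(a+3w)>q(a)/2$. If $a<w$, then $q(2w)>q(w)/2$, which is impossible for large $w$. The three left-hand sides in (4.2) are now bounded. □

**LEMMA 3.** *Assume that $f(tz)\ge f(z)$ for $0\le t\le1$. There are constants $T$ and $C$ with the following property. Let $m$ and $m'$ be marginals, let $h=(m'/m)^{1/2}$, and suppose that $Wf(\cdot-\theta)\le m\le3Wf(\cdot-\theta)$ on $B(\theta;T+1)$. Then, for all $x\in\mathbb R^p$,*

$$\bar h(\theta)^2\le C\Big\{\frac{m'(x)}{Wf(x-\theta)}+\frac{\mathcal E_m(h)}W\Big\}.$$

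PROOF. Take $\theta=0$, and write $H=\bar h(0)$ and $m'=f*\pi'$. By (2.1) and Jensen's inequality, $m'(0)\ge c_0WH^2$ with $c_0=e^{-2c_1}f(0)$. The Poincaré inequality on $B=B(0;T+1)$ gives

$$\int_Bm'\le6WH^2+6Wf(0)\int_B(h-H)^2\le6WH^2+C_T\,\mathcal E_m(h).$$

Let $\|\mu\|\ge T$. The cylinder of radius one around the segment from $0$ to $T\mu/\|\mu\|$ lies in $B$. On it $f(\cdot-\mu)\ge e^{-c_1}f(-\mu)$. Hence, with $C_1$ independent of $T$,

$$\int_{\|\mu\|\ge T}f(-\mu)\,\pi'(d\mu)\le\frac{C_1}T\int_Bm'.$$

Take $T=12C_1/c_0$. Subtracting the last bound from $m'(0)$ gives

$$f(0)\,\pi'(B(0;T))\ge c_0WH^2/2-C\mathcal E_m(h).$$

Finally, $m'(x)\ge e^{-c_1T}f(x)\,\pi'(B(0;T))$ by (2.1). □

**LEMMA 4.** *Let $U,U'\in\mathcal U$. If $U$ is a Hardy field and $U'$ is at least as good as $U$, then $U'$ is a Hardy field.*

PROOF. By density it suffices to consider smooth $\varphi$ with compact support. Put $D^2=\int\|\nabla\varphi\|^2$ and $J(V)=\int\|V\|^2(f*\varphi^2)$. For $V\in\mathcal U$, integration by parts in $\mu$ gives

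$$\int\{R(\mu,V)-R(\mu,0)\}\varphi(\mu)^2d\mu=J(V)+4\int V\cdot\{f*(\varphi\nabla\varphi)\}\,dx.$$

The last term is at most $4DJ(V)^{1/2}$ in absolute value. Comparing $V=U'$ with $V=U$ and completing the square, we obtain

$$J(U')^{1/2}\le J(U)^{1/2}+4D.$$

Applying (4.10) to the translates of $\varphi$ gives $J(U)\le C_UD^2$. Since $\bar\varphi^2\le C\,f*\varphi^2$ and $\int(\varphi-\bar\varphi)^2\le D^2$, it follows that

$$\int\|U'\|^2\varphi^2\le CJ(U')+2c_1^2D^2\le C(1+C_U)D^2.\qquad\square$$

## REFERENCES

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.*, **22**, 22–42.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures, *Ann. Probab.*, **27**, 1903–1921.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

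Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications, *Ann. Statist.*, **7**, 960–994.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof, *Statistical Decision Theory and Related Topics III*, **1**, 205–230, Academic Press, New York.

Eaton, M. L. (1992). A statistical diptych: admissible inferences, recurrence of symmetric Markov chains, *Ann. Statist.*, **20**, 1147–1179.

George, E. I. (1986). Minimax multiple shrinkage estimation, *Ann. Statist.*, **14**, 188–205.

Grigor'yan, A. (1999). Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds, *Bull. Amer. Math. Soc.*, **36**, 135–249.

Johnstone, I. M. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean, *Ann. Statist.*, **12**, 1173–1198.

Johnstone, I. M. (2019). Larry Brown's work on admissibility, *Statist. Science*, **34**, 657–668.

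Maruyama, Y. and Takemura, A. (2008). Admissibility and minimaxity of generalized Bayes estimators for spherically symmetric family, *J. Multivariate Anal.*, **99**, 50–73.

Muckenhoupt, B. (1972). Hardy's inequality with weights, *Studia Math.*, **44**, 31–38.

Ohnishi, T. and Yanagimoto, T. (2003). Electrostatic views of Stein-type estimation of location vectors, *J. Japan Statist. Soc.*, **33**, 39–64.

Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides, arXiv:2610.34309.

Srinivasan, C. (1981). Admissible generalized Bayes estimators and exterior boundary value problems, *Sankhyā A*, **43**, 1–25.

Stein, C. (1955). A necessary and sufficient condition for admissibility, *Ann. Math. Statist.*, **26**, 518–522.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

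Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback-Leibler regret in infinitely divisible location models, arXiv:2605.27253.

Vincent, P. (2011). A connection between score matching and denoising autoencoders, *Neural Computation*, **23**, 1661–1674.
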